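# Tight Bounds for Hypercubic Networks Tolerating Random Faults

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Suppose that processors fail independently with a fixed probability $0<p<1$. We show that $\Theta(N\log N\log\log N)$ links are necessary and sufficient for a network to retain an $N$-processor hypercube with high probability. For the de Bruijn network, the shuffle-exchange network, and the cube-connected-cycles, the answer is $\Theta(N)$. For a circulant network with $k$ offsets, $O(Nk\log 2k)$ links suffice, and if $k\le N^{1/5}$ this is optimal for almost all choices of the offsets. The constructions use $O(N)$ processors, while the lower bounds allow any number of processors.*

## 1 Introduction

Fix $0<p<1$, and let each vertex of a graph $G^*$ be faulty independently with probability $p$. We call $G^*$ an RFT (random-fault-tolerant) graph for an $N$-vertex graph $G$ if it has $O(N)$ vertices and its fault-free part contains a copy of $G$ with probability tending to 1 as $N\to\infty$. The problem is to find how few edges $G^*$ can have.

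Fraigniaud, Kenyon, and Pelc [4] proved that $O(|E(G)|\log^2N)$ edges always suffice and that $O(|E(G)|)$ edges do not. Linear bounds are known for paths, cycles, and trees of bounded degree [1, 4, 5], and Tamaki [13] obtained $O(N\log\log N)$ for meshes and tori. Our starting point is the report 65-6 of Yamada and Ueno [15]. It gives $O(|E(G)|\log N)$ for circulant graphs, hypercubes, de Bruijn graphs, shuffle-exchange graphs, and cube-connected-cycles (CCC). Yamada, Nomura, and Ueno [14] extended this bound to all Cayley graphs. We know of no better bound for any of these five families as a whole, and of no nontrivial lower bound for them. Emulation results such as [9] allow a slowdown and do not provide a subgraph.

In this paper, we determine how much of the factor $\log N$ is needed.

| $G$ | edges in [15] | this paper |
|---|---|---|
| hypercube | $O(N\log^2N)$ | $\Theta(N\log N\log\log N)$ |
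| de Bruijn, shuffle-exchange, CCC | $O(N\log N)$ | $\Theta(N)$ |
| any circulant with $k$ offsets | $O(Nk\log N)$ | $O(Nk\log 2k)$ |
| almost all of these, if $k\le N^{1/5}$ | $O(Nk\log N)$ | $\Theta(Nk\log 2k)$ |

In each tight case the overhead is the logarithm of the degree. The bounds concern the number of edges, and we make no claim about the maximum degree of $G^*$.

The construction in [15] replaces each vertex of one quotient of $G$ by a set of $\Theta(\log N)$ vertices. In Section 2 we do the same for a whole tower of quotients, using large sets only in the small quotients. The analysis borrows three ideas: treating faults scale by scale [6], avoiding them with a Lipschitz surface [2], and a degree count in trees [7]. Section 3 proves a lower bound for Cayley graphs by a sampling argument in the spirit of Sapozhenko's container method [12]. Sections 4 and 5 apply both results.

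Throughout, $\log$ has base 2, $[k]=\{0,\dots,k-1\}$, and implied constants depend only on $p$. In the constructions, $N$ is assumed to be large. We write $\Gamma(v)$ for the set of neighbors of $v$, and $\Gamma[v]=\Gamma(v)\cup\{v\}$.

## 2 General Construction

A map $\pi:V(X)\to V(Y)$ is a *halving* if every vertex of $Y$ has exactly two preimages and $\pi(\Gamma[x])=\Gamma[\pi(x)]$ for every $x$. A halving increases neither distances nor the maximum degree. Every walk in $Y$ lifts to a walk in $X$ from any preimage of its first vertex.

Let $X_0$ have $N$ vertices and maximum degree at most $\Delta$, where $2\le\Delta\le N$. Put

$$m=\lceil\log\log N\rceil,\qquad t=4m,\qquad R=\frac{\log N}{10\log\Delta}.$$

A *tower* for $X_0$ is a sequence of halvings $X_0\to X_1\to\dots\to X_t$. A vertex of $X_t$ is *singular* if two of its preimages in $X_0$ are at distance at most $R$. For example, a chain of groups of orders $1,2,\dots,2^t$ acting freely on $X_0$ by automorphisms gives a tower of orbit graphs.

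**Theorem 1** *If $X_0$ has a tower with at most $N^{1/2}$ singular vertices, then $X_0$ has an RFT graph with $O(N\Delta\log\Delta)$ edges.*

**Proof :** The proof occupies Lemmas 1–7. Let $a=\lceil\log\log\Delta\rceil$ and $g=2^a$, so that $\log\Delta\le g<2\log\Delta$. For $0\le k\le m$, let $H_k=X_{a+3k}$. This graph has $N/(g8^k)$ vertices, which we call *nodes of level $k$*. For a node $x$ of level at most $k$, let $\pi_k(x)$ be its image in $H_k$. Preimages $\pi_k^{-1}(Y)$ are always taken in $H_0$.

The *pyramid* $P$ is the disjoint union of $H_0,\dots,H_m$, with each node $x$ of level $k<m$ also joined to all nodes of $\Gamma[\pi_{k+1}(x)]$ in $H_{k+1}$. It has at most $2N$ nodes, and its degrees are at most $10\Delta+9<\Delta^5$. A node is *protected* if its image in $X_t$ is within distance $R$ of a singular vertex.

Let $\gamma$ be an integer constant, to be fixed later. Give each node of level $k$ its own *bucket* of $\gamma g2^k$ vertices, and add $\gamma\lceil\log N\rceil$ vertices if the node is protected. The graph $G^*$ consists of all these vertices. Two of them are adjacent if their nodes are equal or adjacent in $P$.

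**Lemma 1** *$G^*$ has $O(N)$ vertices and $O(N\Delta\log\Delta)$ edges.*

**Proof :** Without the added vertices, level $k$ accounts for $\gamma N4^{-k}$ vertices and $O(N\Delta g2^{-k})$ edges. At most $N^{1/2}\cdot2\Delta^R\cdot2^{t+1}=O(N^{0.6}\log^4N)$ nodes are protected, and every bucket has size $O(\log^2N)$. So the additions contribute $o(N)$ vertices and $o(N\Delta)$ edges. ∎

A node of level $k$ is *dead* if its bucket has fewer than $g2^k$ fault-free vertices. Its *weight* is then $2^k$. For a subgraph $W$ of $P$, let $w(W)$ be the total weight of its dead nodes.

We group the dead nodes in stages $k=0,\dots,m$. A *cluster* $K$ of stage $k$ will be a connected set of nodes of $H_k$ that *owns* a set $F(K)$ of dead nodes. It is *resolved* if $F(K)$ has total weight less than $2^k$. At stage 0, every dead node of level 0 forms a cluster that owns just this node. These clusters are unresolved.

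Consider a stage $k\ge1$. Call a function on $V(H_0)$ *Lipschitz* if it changes by at most 1 along each edge. Let $\beta_k(v)$ be the maximum of 0 and the numbers

$$j+1-\operatorname{dist}_{H_0}\bigl(v,\pi_j^{-1}(K')\bigr),$$

where $K'$ ranges over the resolved clusters of stages $j<k$. Then $\beta_k$ is Lipschitz and at most $k$. An *atom* is a component of the subgraph of $H_0$ induced by $\{v:\beta_k(v)>0\}$.

For $X\subseteq V(H_0)$, let $\overline X$ consist of the vertices within distance $k-1$ of $X$, together with all atoms containing such a vertex. Define

$$f_X(v)=\begin{cases}\max\{k-\operatorname{dist}(v,X),\ \beta_k(v)\}&\text{if }v\in\overline X,\\0&\text{otherwise.}\end{cases}$$

Each atom is contained in $\overline X$ or disjoint from it, so $f_X$ is Lipschitz. Its support is $\overline X$, it is at most $k$, and it equals $k$ on $X$.

For $Y\subseteq V(H_k)$, put $\Phi(Y)=\pi_k\bigl(\overline{\pi_k^{-1}(Y)}\bigr)$. The operator $\Phi$ preserves unions, and $\Phi(\{y\})$ is a connected set containing $y$. Let $A_k$ consist of the dead nodes of level $k$ and the images in $H_k$ of the unresolved clusters of stage $k-1$. With $T_k=\lceil2^{2k/3}\rceil$, the clusters of stage $k$ are the components of the subgraph induced by $\Phi^{T_k}(A_k)$. Thus each such cluster satisfies $K=\Phi^{T_k}(A_k\cap K)$.

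The *children* of $K$ are the dead nodes of level $k$ in $K$ and the unresolved clusters of stage $k-1$ whose images lie in $K$. We regard a dead node as owning itself, and let $K$ own everything that its children own. The following facts are immediate by induction.

- Distinct clusters of one stage own disjoint sets.
- A cluster $K$ of stage $k\ge1$ has a child, and so owns weight at least $2^{k-1}$.
- Such a cluster satisfies $\pi_k(F(K))\subseteq A_k\cap K$.

The next lemma says that a cluster can extend far only along a dense set of faults.

**Lemma 2** *There is an absolute integer constant $C$ such that, for every cluster $K$ and all $y,z\in K$, some subtree $W$ of $P$ contains $y$, $z$, and $F(K)$ and has at most $Cw(W)$ nodes.*

**Proof :** Let $P_0=P$. For $k\ge1$, obtain $P_k$ from $P$ by adding a *hub* for each cluster of stage $k$ and for each resolved cluster of an earlier stage. The hub of a cluster of stage $j$ is joined to all nodes within distance $2j+1$ of that cluster in $P$. Edges at hubs have length 0, and edges of $P$ have length 1. We identify a cluster with its hub, or with its single node if its stage is 0.

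Let $k\ge1$. If $\beta_k(v)>0$, then $v$ and all its neighbors in $H_0$ are joined to one hub of $P_{k-1}$. Hence every atom has diameter 0 in $P_{k-1}$. By descending to level 0, moving there, and ascending again, we see that all of $\Phi(\{x\})$ lies within distance $3k$ of $x$ in $P_{k-1}$. Put $\rho_k=3kT_k+2k+2$. For a cluster $K'$ of stage $k$, we obtain:

(i) Every neighbor of the hub $K'$ is within distance $\rho_k$ of a child of $K'$ in $P_{k-1}$.

(ii) If $K'$ has $c$ children, they can be connected in $P_{k-1}$ by $c-1$ walks, each of length at most $2\rho_k+1$.

Here (ii) follows from (i), because $K'$ is connected and each child is within distance 1 of a node of $K'$.

Let $s$ be the stage of $K$. The case $s=0$ is trivial, so let $s\ge1$. For $k=s,\dots,0$ we construct a tree $W_k$ in $P_k$ containing $y$, $z$, and a set $Z_k$ of *terminals*, such that every leaf lies in $Z_k\cup\{y,z\}$. For $k\ge1$, the terminals will be all hubs of stage $k$ on $W_k$ and some dead nodes of levels above $k$.

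The tree $W_s$ joins $y$ and $z$ to the hub $K$, and $Z_s=\{K\}$. Given $W_k$ with $k\ge1$, delete each of its hubs of stage $k$. Reconnect the former neighbors of that hub and all its children by the walks in (i) and (ii). This gives a connected subgraph of $P_{k-1}$. Let $Z'$ consist of the dead nodes in $Z_k$ and the children of the deleted hubs. Take for $W_{k-1}$ a minimal subtree of this subgraph containing $Z'\cup\{y,z\}$. Let $Z_{k-1}$ be $Z'$ together with, if $k>1$, all hubs of stage $k-1$ on $W_{k-1}$.

Everything owned by a terminal eventually lies in $Z_0$. The terminals in $Z_k$ own disjoint sets, each of weight at least $2^{k-1}$. Writing $w=w(W_0)$, we therefore have $|Z_k|\le2^{1-k}w$.

Since $W_k$ has at most $|Z_k|+2$ leaves, the degrees of its terminals sum to at most $3|Z_k|$. So the step from $k$ to $k-1$ adds at most $3|Z_k|+|Z_{k-1}|\le10\cdot2^{-k}w$ walks. As $W_s$ has length 0, the length of $W_0$ is at most

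$$10w\sum_{k\ge1}(2\rho_k+1)2^{-k}.$$

The series converges, and so $W=W_0$ has the required properties. ∎

We use the Chernoff bound in the following form.

**Lemma 3** [8] *A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.* ∎

By this bound we can fix $\gamma$ so that a node of level $k$ is dead with probability at most $\Delta^{-71C2^k}$, and a protected node is dead with probability at most $1/N$. Different nodes are dead independently.

**Lemma 4** *With probability $1-o(1)$, no protected node is dead, and every subtree $W$ of $P$ with at most $Cw(W)$ nodes has $w(W)<R/(3C)$.*

**Proof :** The first assertion holds because only $o(N)$ nodes are protected. For the second, fix an integer $w\ge1$. A tree with at most $Cw$ nodes is covered by a walk of $2Cw$ steps, pauses allowed. Hence there are at most $2N\Delta^{10Cw}$ choices for its node set. Each has at most $\Delta^{Cw}$ subsets, and a subset whose nodes would have total weight $w$ is entirely dead with probability at most $\Delta^{-71Cw}$. The failure probability is thus at most

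$$\sum_{w\ge R/(3C)}2N\Delta^{-60Cw}\le4N\Delta^{-20R}=\frac4N.$$

∎

From now on, assume the event of Lemma 4. By Lemma 2, every cluster owns weight less than $R<2^m$. So all clusters of stage $m$ are resolved, and every dead node is owned by a resolved cluster.

A *sheet* of a cluster $K$ of stage $k$ is a component of the subgraph of $H_0$ induced by $\pi_k^{-1}(K)$.

**Lemma 5** *The map $\pi_k$ is injective on every sheet of $K$.*

**Proof :** Put $r=R/3-1$. By Lemmas 2 and 4, each node of $K$ is within distance $r$ in $P$ of all other nodes of $K$ and of some dead node. That dead node is unprotected, and the map from $P$ to $X_t$ does not increase distances. Hence no node of $K$ has a singular image. By lifting walks to $X_0$, distinct preimages in $H_0$ of such an image are more than $R$ apart.

Fix one such image $o\in V(X_t)$. By lifting, every $v\in\pi_k^{-1}(K)$ is within distance $r$ of a preimage of $o$ in $H_0$. Since $2r+1\le R$, this preimage is unique and is the same for adjacent vertices. So any two vertices of a sheet are within distance $2r\le R$, and they cannot have the same image. ∎

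We now raise the vertices near faults to higher levels. Different sheets must return to level 0 at different places, because the low buckets are small.

Let $K$ be a resolved cluster of stage $k$. *Mark* each sheet that contains a node of level 0 from $F(K)$. Fewer than $2^k$ sheets are marked. For $j\le k$, the image of a sheet in $H_j$ is a component of the preimage of $K$ in $H_j$, by lifting. Call two sheets *$j$-equivalent* if these images are equal. Otherwise the images are disjoint. These equivalence relations are nested, and a class of the $j$th has at most $8^j$ sheets.

List the marked sheets so that the members of every class are consecutive, and color them cyclically with $1,\dots,T_k$. The number of marked sheets of one color in a $j$-equivalence class is at most

$$\left\lceil\frac{\min\{8^j,2^k\}}{T_k}\right\rceil\le2^j,\tag{1}$$

because $\min\{8^j,2^k\}\le(8^j)^{1/3}(2^k)^{2/3}$.

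Put $Y_i=\Phi^i(A_k\cap K)$. For a marked sheet $S$ of color $i$, let $\ell_S=f_X$ with $X=S\cap\pi_k^{-1}(Y_{i-1})$. The support $\overline X$ lies in $\pi_k^{-1}(Y_i)$. Each of its vertices is connected to $X$ within $\overline X$, so the support also lies in $S$. Therefore

$$0<\ell_S(v)<k\quad\Longrightarrow\quad\pi_k(v)\in Y_i\setminus Y_{i-1}.\tag{2}$$

If $\ell_S(v)=j\ge1$, we say that the triple $(K,S,v)$ *claims* the node $\pi_j(v)$.

**Lemma 6** *No dead node is claimed, and a node of level $j$ is claimed at most $2^j$ times.*

**Proof :** Suppose that $(K,S,v)$ claims a node $x$ of level $j$, where $K$ has stage $k$. Since $\ell_S(v)\ge\beta_k(v)$, we have:

$(*)$ No resolved cluster of a stage $i$ with $j\le i<k$ contains $\pi_i(x)$.

Suppose that $x$ is dead. By $(*)$ it is not owned by a cluster resolved before stage $k$, so $\pi_k(x)\in A_k\cap K=Y_0$. Then (2) gives $j=k$. But now $K$ owns a node of weight $2^k$, although $K$ is resolved. This is a contradiction.

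By $(*)$ and the disjointness of the clusters of one stage, all claims on $x$ come from $K$. By Lemma 5, each marked sheet claims $x$ at most once. This settles the case $j=k$. If $j<k$, the sheets claiming $x$ are $j$-equivalent, and by (2) they have the same color. So (1) applies. ∎

**Lemma 7** *The fault-free part of $G^*$ contains $X_0$.*

**Proof :** Let $\ell$ be the maximum of 0 and all the functions $\ell_S$, over all resolved clusters. Send $v\in V(H_0)$ to the node $\pi_{\ell(v)}(v)$. Since $\ell$ is Lipschitz, adjacent vertices go to equal or adjacent nodes of $P$.

A dead node $v$ of level 0 is owned by a resolved cluster. It lies in a marked sheet of that cluster and maps into $Y_0$, so $\ell(v)\ge1$. Together with Lemma 6, this shows that no dead node is used and that a node of level $j$ receives at most $2^j$ vertices of $H_0$. These represent at most $g2^j$ vertices of $X_0$, which we assign to distinct fault-free vertices of its bucket. The result is an embedding of $X_0$. ∎

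Theorem 1 follows from Lemmas 1, 4, and 7. ∎

## 3 General Lower Bound

A Cayley graph has a group as its vertex set and edges $\{x,xs\}$ for $s$ in a fixed symmetric set. Left translations are automorphisms of it.

**Theorem 2** *Let $G$ be an $N$-vertex Cayley graph of degree $\Delta$ in which any two vertices have at most $\kappa$ common neighbors, where $1\le\kappa\le\Delta$. Let $G^*$ be a graph with any number of vertices whose fault-free part contains $G$ with probability at least $1/2$. Then $|E(G^*)|=\Omega(N\Delta\log(2\Delta/\kappa))$.*

**Proof :** The idea is that a small sample of an embedding confines half of the vertices of $G$ to short lists of positions. There are so few samples that, for each of them, many lists will be entirely faulty.

Write $|E(G^*)|=dN\Delta$ and $\theta=\Delta/\kappa$. Since $d\ge1/2$, we may assume that $\theta$ is large. In this section $o(1)$ refers to $\theta\to\infty$. Put

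$$r=\theta^{1/4},\qquad\eta=\Delta^{-1/2},\qquad\lambda=64d.$$

If $p^\lambda<r^{-1/4}$, then $d=\Omega(\log\theta)$, as required. So suppose that $p^\lambda\ge r^{-1/4}$. In particular, $\lambda=O(\log r)$.

Let $U$ be the set of vertices of $G^*$ with degree between $\Delta$ and $r\Delta$. Then $|U|\le2dN$. A *test* is a family of $\lceil N/2\rceil$ subsets of $U$, repetitions allowed, such that each member has size at most $\lambda$ and each vertex lies in at most $8r$ members.

Given an embedding $\phi$ of $G$ in $G^*$, call $u\in U$ a *candidate* for $v\in V(G)$ if $u$ is adjacent to at least $\Delta/4$ vertices of $\phi(\Gamma(v))$.

**Lemma 8** *A vertex $u\in U$ is a candidate for at most $8\deg(u)/\Delta\le8r$ vertices.*

**Proof :** Otherwise take $h=\lfloor8\deg(u)/\Delta\rfloor+1$ such vertices $v$. We have $h\le8r+1\le\theta/4$. The sets $\Gamma(u)\cap\phi(\Gamma(v))$ have size at least $\Delta/4$, and any two share at most $\kappa$ vertices. Hence

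$$\deg(u)\ge\frac{h\Delta}4-\frac{h^2\kappa}2\ge\frac{h\Delta}8>\deg(u),$$

a contradiction. ∎

**Lemma 9** *There is a collection of at most $\exp(O(\eta N\log\Delta))$ tests with the following property. For every embedding $\phi$ of $G$ in $G^*$, one of these tests has at most $32dN/r$ members disjoint from the image of $\phi$.*

**Proof :** Fix $\phi$, and let $X=\{v:\phi(v)\notin U\}$. The vertices of $\phi(X)$ have degree above $r\Delta$, so $|X|\le2dN/r=o(N)$.

Call $v$ *regular* if $v\notin X$, at most $\Delta/2$ of its neighbors lie in $X$, and it has at most $\lambda$ candidates. By Lemma 8, the numbers of candidates sum to at most $16dN$. So all but at most $N/4+3|X|$ vertices are regular.

Choose $Z\subseteq V(G)\setminus X$ by including each vertex independently with probability $\eta$. Call a regular vertex $v$ *good* if

1. $|\Gamma(v)\cap Z|\ge\eta\Delta/4$, and
2. every $u\in U$ adjacent to all of $\phi(\Gamma(v)\cap Z)$ is a candidate for $v$.

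By Lemma 3, condition 1 fails with probability at most $e^{-\eta\Delta/16}$. If it holds, a vertex $u$ violating condition 2 is among the at most $r\Delta^2$ neighbors of $\phi(\Gamma(v)\setminus X)$. A non-candidate is nonadjacent to at least $\Delta/4$ vertices of this set, so it violates condition 2 with probability at most $e^{-\eta\Delta/4}$. Thus a regular vertex is good with probability $1-o(1)$.

By Markov's inequality, we can fix $Z$ so that at least $N/2$ vertices are good, $|Z|\le4\eta N$, and at most $4\eta\Delta|X|$ edges join $Z$ to $X$.

*Link* two vertices of $Z$ if they have a common neighbor outside $X$. Let $Z_1,Z_2,\dots$ be the components of the graph of links. For each pair $(i,v)$ with $|\Gamma(v)\cap Z_i|\ge\eta\Delta/4$, form the list

$$L(i,v)=\{u\in U: u\text{ is adjacent to all of }\phi(\Gamma(v)\cap Z_i)\}.$$

Let $\mathcal L$ be the multiset of these lists.

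If $v\notin X$, then $\phi(v)\in L(i,v)$. At most $16|X|\le32dN/r$ of the pairs have $v\in X$. So at most $32dN/r$ lists miss the image of $\phi$. Moreover, for $v\notin X$ the set $\Gamma(v)\cap Z$ lies in a single $Z_i$. Hence each good vertex has a list consisting of its candidates, and by Lemma 8 the multiset $\mathcal L$ contains a test.

Select one test from each multiset $\mathcal L$ that arises in this way. It remains to count the multisets. Choose a rooted spanning tree of links in each $Z_i$, and record the following data.

- The set $\phi(Z)\subseteq U$. There are at most $(ed/(2\eta))^{4\eta N}$ choices.
- For each member $\phi(x)$ of this set, either that $x$ is a root, or the image $\phi(x')$ of its parent together with the group element $x'^{-1}x$.

The vertices $\phi(x)$ and $\phi(x')$ have a common neighbor in $U$, and $x'^{-1}x$ is a product of two generators. So the second item has at most $1+(r\Delta)^2\Delta^2$ values for each member.

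These data determine each $Z_i$ and the restriction of $\phi$ to it, up to a left translation of $Z_i$. Such a translation does not change the multiset of lists formed from $Z_i$. Hence the data determine $\mathcal L$, and the bound follows. ∎

**Lemma 10** *For a fixed test, the probability that at most $32dN/r$ members are entirely faulty is at most $\exp(-N/(64\lambda r^{3/2}))$.*

**Proof :** We use McDiarmid's inequality [11]: if $\xi$ is a function of independent variables, and changing the variable indexed by $u$ changes $\xi$ by at most $c_u$, then

$$\mathrm{Prob}[\xi\le\mathbf E\xi-b]\le\exp\Bigl(-2b^2\Big/\sum_uc_u^2\Bigr)\qquad(b>0).$$

Let $\xi$ count the entirely faulty members, and let $c_u$ count the members containing $u$. Then $\mathbf E\xi\ge p^\lambda N/2\ge Nr^{-1/4}/2$ and $\sum c_u^2\le8r\lambda N$. Since $d=O(\log r)$, we have $32dN/r\le Nr^{-1/4}/4$. Take $b=Nr^{-1/4}/4$. ∎

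If a fault-free embedding exists, the event of Lemma 10 occurs for one of the tests of Lemma 9. Since $r^{3/2}\le\Delta^{3/8}$, $\lambda=O(\log\Delta)$, and $N>\Delta$, this has probability at most

$$\exp\left(O\Bigl(\frac{N\log\Delta}{\Delta^{1/2}}\Bigr)-\Omega\Bigl(\frac N{\Delta^{3/8}\log\Delta}\Bigr)\right)=o(1).$$

This contradiction proves Theorem 2. ∎

## 4 RFT Graphs for Circulant Graphs

For $S\subseteq[N]$, the circulant graph $C_N(S)$ has vertex set $[N]$ and joins $x$ to $x\pm s\bmod N$ for each nonzero $s\in S$. Let $k=|S|\ge1$.

**Theorem 3** *Every $C_N(S)$ has an RFT graph with $O(Nk\log2k)$ edges. If $k\le N^{1/5}$, then for all but an $O(N^{-1/5})$ fraction of the $k$-element sets $S$, every RFT graph for $C_N(S)$ has $\Omega(Nk\log2k)$ edges.*

**Proof :** If $k>N/8$, a complete graph on $O(N)$ vertices gives the upper bound. So let $k\le N/8$. Let $M$ be the power of 2 with $N\le M<2N$. Define $t$ and $R$ as in Section 2, for $M$ vertices and $\Delta=8k$, and put $B=2^t$.

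Let $S'=S\cup\{N-s:s\in S\}$. Then $C_N(S)$ is a subgraph of $C_M(S')$, which is isomorphic to $C_M(uS')$ for every odd $u$. Here products are reduced modulo $M$. The bijection $x\mapsto(x\bmod B,\lfloor x/B\rfloor)$ embeds $C_M(uS')$ in the Cayley graph $X_0$ of $\mathbf Z_B\times\mathbf Z_{M/B}$ with generators

$$\pm\bigl(us\bmod B,\ \lfloor us/B\rfloor+e\bigr)\qquad(s\in S',\ e\in\{0,1\}).$$

The degree of $X_0$ is at most $\Delta$, and the subgroups of $\mathbf Z_B\times\{0\}$ give a tower.

Suppose that the tower has a singular vertex. Then a sum of at most $R$ generators equals $(c,0)$ with $c\ne0$. Let $z\in\mathbf Z_M$ be the corresponding signed sum of elements of $S'$. The first coordinate shows that $z\ne0$. The second shows that $uz$ is within $RB$ of 0 modulo $M$.

Now choose the odd residue $u$ uniformly at random. If $2^j$ is the largest power of 2 dividing a given $z\ne0$, then $uz$ is uniform on the $M/2^{j+1}$ odd multiples of $2^j$. At most $2RB/2^j$ of these are within $RB$ of 0, so this event has probability at most $4RB/M$. There are at most $2\Delta^R=2M^{0.1}$ possible sums $z$, and $RB=O(\log^5M)$. Hence some $u$ gives no singular vertex, and Theorem 1 proves the upper bound.

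For the lower bound, choose $s_1,\dots,s_k$ independently and uniformly from $[N]$. A fixed nontrivial relation $\sum a_is_i\equiv0\pmod N$ with integer coefficients and $\sum|a_i|\le4$ holds with probability at most $4/N$. So with probability $1-O(k^4/N)$ there is no such relation. In that case the $s_i$ are distinct, the degree is $2k$, and any two vertices have at most two common neighbors. Theorem 2 applies with $\kappa=2$. ∎

Taking $k=\lfloor N^{1/5}\rfloor$, we obtain the following.

**Corollary 1** *There are circulant graphs $G$ for which every RFT graph has $\Omega(|E(G)|\log N)$ edges. Thus the bounds of [15] for circulant graphs and of [14] for Cayley graphs are tight in the worst case.*

## 5 RFT Graphs for Hypercubic Graphs

We add words $v=[v_n,\dots,v_1]\in[2]^n$ coordinatewise modulo 2. Let $\sigma$ be the cyclic left shift, and let $\chi_i$ complement the $i$th bit.

**Lemma 11** *If $t=O(\log n)$ and $n$ is large, then $[2]^n$ has a subspace of dimension $t$ in which every nonzero word has more than $n/10$ ones.*

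**Proof :** This is the Gilbert–Varshamov argument. A Hamming ball of radius $n/10$ has at most $2^{n/2}$ words, and $2^t2^{n/2}<2^n$. So each basis vector can be chosen at distance more than $n/10$ from the span of the previous ones. ∎

### 5.1 RFT Graphs for Hypercubes

The hypercube $Q(n)$ has vertex set $[2]^n$ and edges $\{v,\chi_i(v)\}$ for $1\le i\le n$. Let $N=2^n$.

**Theorem 4** *$Q(n)$ has an RFT graph with $O(N\log N\log\log N)$ edges, and every RFT graph for $Q(n)$ has $\Omega(N\log N\log\log N)$ edges.*

**Proof :** Take $\Delta=n$, so that $R\le n/10$. The subspace of Lemma 11 acts freely on $Q(n)$ by translations. A maximal chain of its subspaces gives a tower without singular vertices, and Theorem 1 gives the upper bound. Since $Q(n)$ is a Cayley graph in which two vertices have at most two common neighbors, Theorem 2 gives the lower bound. ∎

### 5.2 RFT Graphs for de Bruijn Graphs

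The de Bruijn graph $dB(n)$ has vertex set $[2]^n$ and joins $v$ to $\sigma(v)$ and $\chi_1(\sigma(v))$. Let $N=2^n$. In this and the next two subsections, the lower bound $\Omega(N)$ is trivial.

**Theorem 5** *$dB(n)$ has an RFT graph with $O(N)$ edges.*

**Proof :** Take $\Delta=4$, so that $R=n/20$. Lempel's map [10]

$$D(v)=[v_n+v_{n-1},\dots,v_2+v_1]$$

is two-to-one. It sends the two successors of $v$ onto those of $D(v)$, and likewise the two predecessors. So it is a halving, and the graphs $X_i=dB(n-i)$ form a tower.

Let $y$ be singular, with preimages $u\ne v$ joined by a walk of length at most $R$. Then for some net shift $s$ with $|s|\le R$, we have $v_i=u_{i+s}$ whenever $R<i\le n-R$.

Suppose that $s=0$. Then $u+v$ lies in the kernel of $D^t$ and has $t$ consecutive zeros. Words in this kernel satisfy a linear recurrence of order $t$ whose first and last coefficients are 1. This forces $u=v$, a contradiction.

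So $s\ne0$, and $y_i=y_{i+s}$ for $R<i\le n-R-t$. These are at least $n-t-2R-1$ independent linear conditions on the $n-t$ bits of $y$. Hence there are at most $2R\cdot2^{2R+1}\le N^{1/2}$ singular vertices, and Theorem 1 applies. ∎

### 5.3 RFT Graphs for Shuffle-Exchange Graphs

The shuffle-exchange graph $SE(n)$ has vertex set $[2]^n$ and joins $v$ to $\sigma(v)$ and $\chi_1(v)$. Let $N=2^n$.

**Theorem 6** *$SE(n)$ has an RFT graph with $O(N)$ edges.*

**Proof :** It is known that $SE(n)$ is a subgraph of $dB(n)$ [3]. Indeed, fix the words with an even number of ones and apply $\sigma^{-1}$ to the others. This bijection preserves the shuffle edges. It sends an exchange edge $\{v,\chi_1(v)\}$, where $v$ is the even word, to the de Bruijn edge $\{v,\sigma^{-1}(\chi_1(v))\}$. Now apply Theorem 5. ∎

### 5.4 RFT Graphs for CCC's

The graph $CCC(n)$ has vertex set $[2]^n\times[n]$ and joins $[v,i]$ to $[v,(i\pm1)\bmod n]$ and $[\chi_{i+1}(v),i]$. Let $N=n2^n$.

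**Theorem 7** *$CCC(n)$ has an RFT graph with $O(N)$ edges.*

**Proof :** Take $\Delta=3$, so that $R\le n/10$. The subspace of Lemma 11 acts freely by the automorphisms $[v,i]\mapsto[v+c,i]$. An edge changes at most one bit of $v$, so a maximal chain of subspaces gives a tower without singular vertices. Theorem 1 applies. ∎
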